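# Approximating Maximin Fair Influence Maximization at Every Budget under Limited Cross-group Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Influence Maximization (FIM) under the maximin constraint asks for $k$ seeds that maximize the influenced fraction of the worst-off of $m$ groups. Disconnected groups admit a $(1-1/e-\varepsilon)$ approximation at every budget, whereas general networks admit no approximation when $k<m$. We locate the boundary in terms of the *reach* $d$, the largest number of groups that one node can influence. For $d=2$, given oracle access to the group utilities, we obtain the ratio $\Omega(m^{-\varepsilon})$ in expected polynomial time for every fixed $\varepsilon>0$, and $\Omega(1/\log^2 m)$ in expected quasi-polynomial time. Both results hold for every $k$, use exactly $k$ seeds, and allow any pattern of interacting groups. For $d=3$, no positive ratio is possible in polynomial time unless P = NP. Our guarantees nevertheless extend to every $d$, at the cost of a factor $O(d^2)$ and an additive term bounded by the influence of one node on its second most influenced group. We show that neither the additive term nor the dependence on $d$ can be removed under standard complexity assumptions. Replacing the oracle by sampling costs an inverse-polynomial additive error.

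## 1 Introduction

Influence maximization [Kempe et al., 2003] chooses seed nodes from which information spreads through a network. A seed set with large total spread can leave entire groups uninformed. The maximin constraint [Tsang et al., 2019; Fish et al., 2019] therefore judges a seed set by the group that it serves worst.

This objective is a minimum of $m$ submodular functions, and Krause et al. [2008] showed that such objectives are inapproximable in general. Ratios near $1-1/e$ are known for constant $m$ [Chekuri et al., 2010], and for budgets much larger than $m$ [Udwani, 2018; Tsang et al., 2019]. For example, Spaeh and Miyauchi [2025] obtain $1-1/e-\varepsilon$ when $k=\Omega(\varepsilon^{-3}m\log m)$. Other approaches exceed the budget [Krause et al., 2008] or return a lottery over seed sets [Becker et al., 2022].

Rui et al. [2025] took a structural approach. They compute a greedy seed list for each group and then merge the lists. In general networks with $k>m$, this gives a ratio of order $1/m$. When the groups are disconnected, it gives $1-1/e-\varepsilon$, however many groups there are. They expect this guarantee to be approached as the fraction $\rho$ of cross-group edges tends to zero.

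Their result raises a basic question: *how much cross-group influence can a network have while remaining approximable at every budget?* The case $k<m$ is the real test. Some groups then contain no seed, and the algorithm must serve them through influence from other groups. To our knowledge, no guarantee for a single seed set within budget was known there for unbounded $m$ and interacting groups, apart from the allocation problems discussed below.

We answer the question in terms of the reach $d$. Disconnected groups have reach one. We prove that reach two is approximable at every budget and that reach three is not. Larger reach is approximable again if each node that reaches three or more groups is influential in at most one of them.

Reach two already contains the Santa Claus problem of max-min allocation [Bezáková and Dani, 2005; Bansal and Sviridenko, 2006]. For that problem, Chakrabarty et al. [2009] gave an $n^{\varepsilon}$ approximation factor in polynomial time and a polylogarithmic one in quasi-polynomial time. Bamas et al. [2025] extended both to submodular valuations. Those algorithms use network flows between items and players. Our problem has no such bipartition. A group can both supply and receive influence, two groups can be satisfied by the same seed, and all groups share one budget. The solutions behave like fixed-size edge covers of a general graph, so odd-set constraints appear.

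Our contributions are as follows.

- **Reach two.** With oracle access to the utilities, we obtain the ratio $\Omega(m^{-\varepsilon})$ in expected polynomial time and $\Omega(1/\log^2m)$ in expected quasi-polynomial time, for every budget (Corollary 1).
- **Arbitrary reach.** For every integer $h\ge1$, the same algorithm runs in expected time $n^{O(h)}$ and achieves the value $\Omega\big(\mathrm{OPT}/(d^2\log^2m+dm^{1/h})\big)-s$ (Theorem 1). The *spill* $s$ is the largest influence that a node reaching at least three groups has on its second most influenced group.
- **Limits.** It is NP-hard to obtain any positive ratio at reach three, or a ratio above $1/2$ at reach two with $k>m$. Both statements hold for arbitrarily small $\rho$. A loss polynomial in $d$ is NP-hard to avoid even when the spill is tiny (Theorems 2 and 3).

Several ingredients come from earlier work. The separation of large and small contributions, and augmentation along shallow trees, come from the Santa Claus literature [Bateni et al., 2009; Chakrabarty et al., 2009]. We also use recursive greedy [Charikar et al., 1999; Chekuri and Pál, 2005], exponential congestion prices [Aspnes et al., 1997], and sorted chunks [Shmoys and Tardos, 1993]. Our rounding is a form of swap rounding [Chekuri et al., 2010], analyzed with concave estimators [Harvey and Olver, 2014]. What lets us combine them here is an exchange structure that preserves the budget exactly (Lemma 1), together with the fact that a sum of overlapping exchanges, once scaled down, satisfies all odd-set constraints (Lemma 3).

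## 2 Preliminaries

Let $G=(V,E)$ be a directed network with $n$ nodes, partitioned into nonempty groups $V_c$, $c\in\mathcal C$. Let $m=|\mathcal C|\ge2$ and $1\le k\le n$. For a vector $x$ we write $x(A)=\sum_{v\in A}x_v$. For a set function $f$ we write $f(v)=f(\{v\})$ and $f(v\mid A)=f(A\cup\{v\})-f(A)$.

### 2.1 Maximin Objective

In the Independent Cascade (IC) model, each edge is live independently with a given probability, and a seed set activates all nodes reachable from it along live edges. The utility $u_c(S)$ is the expected fraction of $V_c$ activated by $S$. It is monotone and submodular, with $u_c(\varnothing)=0$ [Kempe et al., 2003; Rui et al., 2025]. Our algorithm uses only these properties, so it applies to every triggering model. Define
$$\Phi(S)=\min_{c\in\mathcal C}u_c(S),\qquad \mathrm{OPT}=\max_{|S|=k}\Phi(S).$$
We assume a value oracle for the utilities, and remove this assumption in Corollary 2.

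### 2.2 Reach and Spill

**Definition 1.** A node $v$ *reaches* a group $c$ if $u_c(v)>0$. The *reach* $d$ of an instance is the largest number of groups reached by one node. Its *spill* $s$ is the maximum, over nodes $v$ that reach at least three groups, of the second largest entry of $(u_c(v))_{c\in\mathcal C}$. If there is no such node, $s=0$.

Thus $s=0$ whenever $d\le2$, however strong the cross-group influence is.

### 2.3 Two Known Facts

**Fact 1** [Nemhauser et al., 1978]. Let $f$ be monotone and submodular with $f(\varnothing)=0$, and let $F$ be a nonempty ordered set. The *marginal weight* $w(v)$ of $v\in F$ is its marginal value over its predecessors, and $w=0$ outside $F$. Then $0\le w(v)\le f(v)$, $w(F)=f(F)$, and $f(A)\ge w(A)$ for every $A$. Moreover, the first $j$ nodes chosen by the greedy algorithm have value at least $(1-e^{-j/|F|})f(F)$.

**Fact 2** [Schrijver, 2003, Chapter 27]. The convex hull of the edge covers of a multigraph consists of the vectors $0\le x\le1$ in which, for every vertex set $B$, the edges meeting $B$ have total value at least $\lceil|B|/2\rceil$. Linear functions can be optimized over this polytope in polynomial time.

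## 3 Method

The algorithm is a local search over sets of exactly $k$ seeds. Exchanging seeds to help one group may take away the seeds on which a few other groups depend. Each of those groups is then given many weak seeds, which require further exchanges. We find such a tree of exchanges by recursive greedy, allowing them to overlap. We then scale the exchanges down and round the result.

### 3.1 Reduction to a Threshold Problem

Fix an integer $h\ge1$ and set
$$q=\lceil3\ln m\rceil+5,\qquad \lambda=\frac1{80d},\qquad \theta=\frac1{16000q},\qquad L=\frac{8q}{\lambda\theta},$$
$$b=\max\{128L,\ \lceil m^{1/h}\rceil+1\},\qquad \Lambda=24db.$$
Then $b^h>m$ and $\Lambda=O(d^2\log^2m+dm^{1/h})$.

For a target $T>0$, let $f_c=\Lambda u_c/T$. We seek a $k$-set $S$ with $f_c(S)\ge1$ for every $c$. A node $v$ *covers* $c$ if $f_c(v)\ge1$. Let $\operatorname{cov}(S)$ be the set of groups covered by some node of $S$. Throughout Sections 3.2–3.4 we assume:

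**(A)** A node that covers two groups reaches no third group.

Call a node *plain* if it covers at most one group. By (A), no node covers more than two groups, and a node that reaches some group without covering it is plain.

The target is *feasible* if $T\le\mathrm{OPT}$. In that case we fix a $k$-set $S^*$ with $f_c(S^*)\ge\Lambda$ for every $c$.

### 3.2 Exchanging and Rounding Seeds

**Lemma 1.** *For any $S,S'\subseteq V$, one can efficiently partition $S\triangle S'$ into pieces, and attach each group of $\operatorname{cov}(S)\triangle\operatorname{cov}(S')$ to one piece, so that the following hold.*

1. *For every union $Q$ of pieces, $S\triangle Q$ covers all of $\operatorname{cov}(S)\cap\operatorname{cov}(S')$. It also covers each group of $\operatorname{cov}(S)\setminus\operatorname{cov}(S')$ whose piece is outside $Q$, and each group of $\operatorname{cov}(S')\setminus\operatorname{cov}(S)$ whose piece is inside $Q$.*
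2. *Each piece $P$ has at most two plain nodes and at most two attached groups. Its imbalance $|P\cap S|-|P\cap S'|$ lies in $\{-1,0,1\}$.*

*If $|S|=|S'|$, the pieces can be merged into **blocks** of imbalance zero, each with at most four plain nodes and at most four attached groups.*

*Proof.* We build a bipartite multigraph on $S\triangle S'$. For each $c\in\operatorname{cov}(S)\cap\operatorname{cov}(S')$ not covered by $S\cap S'$, join a node of $S\setminus S'$ covering $c$ to a node of $S'\setminus S$ covering $c$. Attach each $c\in\operatorname{cov}(S)\triangle\operatorname{cov}(S')$ to one node of $S\triangle S'$ that covers it. The pieces are the connected components.

The set $S\triangle Q$ contains $S\cap S'$ and one endpoint of every edge. It agrees with $S'$ on $Q$ and with $S$ elsewhere. This proves the first claim.

The degree of a node plus its number of attached groups is at most two, and at most one if the node is plain. Hence each piece is an alternating path or cycle, which bounds its imbalance. Also $\sum_{v\in P}(2-\deg v)\le2$, which bounds both the number of plain nodes and the number of attached groups.

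If $|S|=|S'|$, pair each piece of imbalance $1$ with a piece of imbalance $-1$. ∎

For $K\subseteq\mathcal C$, define
$$\mathcal P(K)=\operatorname{conv}\{\mathbf 1_S:\ |S|=k,\ K\subseteq\operatorname{cov}(S)\}.$$
Let $N(B)$ be the set of nodes covering some group of $B$. Every $x\in\mathcal P(K)$ satisfies
$$x(N(B))\ge\lceil|B|/2\rceil\qquad\text{for all }B\subseteq K.\tag{1}$$

**Lemma 2.** *The polytope $\mathcal P(K)$ consists of all $x\in[0,1]^V$ that satisfy $x(V)=k$ and (1). In polynomial time one can optimize over it subject to additional explicit linear constraints, and decompose any of its points into a convex combination of its vertices.*

*Proof.* Form a multigraph on $K\cup\{r,r'\}$ with one edge for each node $v$. The edge joins the groups of $K$ covered by $v$ if there are two, joins the covered group to $r$ if there is one, and joins $r$ to $r'$ otherwise. Add an extra edge $rr'$ of value one. The constraints of Fact 2 for vertex sets containing $r$ or $r'$ follow from (1) and this extra edge. Hence every $x\in[0,1]^V$ satisfying (1) is the mean of a distribution on sets that cover $K$.

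Suppose that $x(V)=k$, and choose such a distribution minimizing $\mathbb E\big||S|-k\big|$. If the minimum is positive, the support contains sets with $|S|>k>|S'|$. Some piece $P$ of $S\triangle S'$ has imbalance $1$. The sets $S\triangle P$ and $S'\triangle P$ both cover $K$, have the same sum of indicator vectors as $S$ and $S'$, and have sizes closer to $k$. This contradicts minimality.

The algorithmic claims follow from Fact 2 and the equivalence of separation and optimization [Grötschel et al., 1988]. ∎

The next lemma combines exchanges that overlap. Its combination need not be convex, since the number of exchanges can be far larger than $1/\theta$.

**Lemma 3.** *Let $|S|=k$, $K\subseteq\operatorname{cov}(S)$, and $x^1,\dots,x^J\in\mathcal P(K)$. Put*
$$x=\mathbf 1_S+\theta\sum_{i=1}^J(x^i-\mathbf 1_S).$$
*If $x_v\ge2/3$ for all $v\in S$, then one can compute $x'\in\mathcal P(K)$ with $x'_v\ge\min\{x_v,1\}$ for all $v\in V$.*

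*Proof.* Clearly $x\ge0$ and $x(V)=k$. We first show that $x$ satisfies (1). Fix $B\subseteq K$. For $v\in N(B)$, let $a_v=2$ if $v$ covers one group of $B$, and $a_v=1$ if it covers two. Define the affine functions
$$\xi_c(y)=\sum_{v\in N(\{c\})}a_vy_v-1,\qquad \xi(y)=\sum_{c\in B}\xi_c(y)=2y(N(B))-|B|.$$
We need $\xi(x)\ge0$ if $|B|$ is even, and $\xi(x)\ge1$ if $|B|$ is odd.

Each $\xi_c(\mathbf 1_S)$ is a nonnegative integer. If it is zero, then $\xi_c(x)=\theta\sum_i\xi_c(x^i)\ge0$. Otherwise
$$\xi_c(x)\ge\tfrac23\big(\xi_c(\mathbf 1_S)+1\big)-1\ge\tfrac13\xi_c(\mathbf 1_S).$$
Thus $\xi(x)\ge\xi(\mathbf 1_S)/3$. This settles even $|B|$, and odd $|B|$ with $\xi(\mathbf 1_S)\ge3$. By parity, the only remaining case is odd $|B|$ with $\xi(\mathbf 1_S)=1$. There $\xi(x)=1+\theta\sum_i(\xi(x^i)-1)\ge1$.

The truncation $\min\{x,1\}$ also satisfies (1), by induction on $|B|$. If no coordinate in $N(B)$ was truncated, there is nothing to prove. Otherwise a truncated node contributes one, and we apply the induction hypothesis after deleting from $B$ the at most two groups that it covers. Finally, raise coordinates within $[0,1]$ until their sum is $k$, and apply Lemma 2. ∎

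**Lemma 4.** *Let $Z$ be a random $k$-set with an explicitly given distribution and marginals $z$. In polynomial time one can sample a $k$-set $S'$ such that $\Pr[c\in\operatorname{cov}(S')]\ge\Pr[c\in\operatorname{cov}(Z)]$ for every $c$. Moreover, every $w:V\to[0,1/4]$ supported on plain nodes satisfies*
$$\mathbb E\,e^{-w(S')}\le\exp\Big(-\tfrac12\sum_vw(v)z_v\Big),\tag{2}$$
$$\mathbb E\,e^{w(V\setminus S')}\le\exp\Big(2\sum_vw(v)(1-z_v)\Big).\tag{3}$$

*Proof.* We repeatedly merge two sets $S_1,S_2$ of the support, with weights $\beta_1,\beta_2$. Compute the blocks of $S_1\triangle S_2$ and process them in turn. For a block $P$, replace $S_2$ by $S_2\triangle P$ with probability $\beta_1/(\beta_1+\beta_2)$, and otherwise replace $S_1$ by $S_1\triangle P$. At the end the two sets coincide and still have size $k$. By Lemma 1, a merge does not decrease the expected total weight of the sets covering $c$. This proves the first claim.

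Let $y$ be the weighted mean of the current indicator vectors. Processing a block preserves $y$ in expectation and changes at most four plain coordinates. For affine functions $\phi_v$ that are positive on $[0,1]$, the product $\prod_{v\text{ plain}}\phi_v(y_v)^{1/4}$ is concave in any four coordinates. By Jensen's inequality, its final expectation is at most its initial value.

For (2), take $\phi_v(y)=1-y(1-e^{-4w(v)})$ and use $1-e^{-4w(v)}\ge2w(v)$. For (3), take $\phi_v(y)=1+(1-y)(e^{4w(v)}-1)$ and use $e^{4w(v)}-1\le8w(v)$. ∎

### 3.3 Recursive Greedy Selection

Fix the current $k$-set $S$, which does not change in this subsection. For a set $X$ of at most four groups, define two polytopes of *moves*:
$$\mathcal M(v,X)=\{x\in\mathcal P(\operatorname{cov}(S)\setminus X):\ x_v=1\},$$
$$\mathcal M_0(c_0,X)=\Big\{x\in\mathcal P\big((\operatorname{cov}(S)\cup\{c_0\})\setminus X\big):\ \sum_{v\in S\text{ plain}}(1-x_v)\le4\Big\}.$$
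Moves of the first kind insert the node $v$. Moves of the second kind, called *root moves*, cover $c_0$ unless $c_0\in X$. In both cases the groups of $X$ may be left uncovered.

We maintain a positive price $p_v$ for each $v\in S$. *Charging* a move $x$ multiplies each $p_v$ by $2-x_v$. The *cost* of a sequence of moves is the resulting increase in $p(S)$. A single move costs $\sum_{v\in S}p_v(1-x_v)$, so a cheapest move can be found by Lemma 2.

---

**Algorithm 1: Recursive greedy selection**

$\mathrm{Branch}(\mathcal M,X,j)$:

1. Fail if $\mathcal M$ is empty. Otherwise record and charge a cheapest move of $\mathcal M$.
2. Run $\mathrm{Build}(c,j)$ for each $c\in X$ in turn. Fail if any call fails.

$\mathrm{Build}(c,j)$:

1. Fail if $j=0$. Otherwise set $F=\varnothing$.
2. While $f_c(F)<L$:
   - For every $v$ with $f_c(v)<1$ and $f_c(v\mid F)>0$, and every $X$ with $|X|\le4$, try $\mathrm{Branch}(\mathcal M(v,X),X,j-1)$ on a copy of the current prices. Fail if no trial succeeds.
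   - Choose a successful trial minimizing its cost divided by $f_c(v\mid F)$. Keep its records and prices, and add its node $v$ to $F$.
3. Record $F$ as a *bundle* for $c$.

---

A call at depth $j$ makes polynomially many calls at depth $j-1$, so a call at depth $h$ takes time $n^{O(h)}$. Every bundle consists of plain nodes, and each of its nodes has value one in some recorded move.

**Lemma 5.** *Suppose that $T$ is feasible, and let $\mathcal U\subseteq\mathcal C\setminus\operatorname{cov}(S)$ be nonempty. For any initial prices $p$, there are $c_0\in\mathcal U$ and $X$ with $|X|\le4$ such that $\mathrm{Branch}(\mathcal M_0(c_0,X),X,h)$ succeeds at cost at most $128\,p(S)/|\mathcal U|$.*

*Proof.* We extract many disjoint trees of exchanges from $S^*$, and compare the algorithm with them.

**Assigning blocks.** Take the blocks of $S\triangle S^*$. For $v\in S^*\setminus S$, let $P(v)$ be its block. Give each $v\in S^*\cap S$ its own empty block $P(v)$. Let $W=\mathcal C\setminus\operatorname{cov}(S^*)$, and let $X(P)\subseteq\operatorname{cov}(S)$ be the set of groups of $W$ attached to $P$. By Lemma 1,
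$$\mathbf 1_{S\triangle P(v)}\in\mathcal M\big(v,X(P(v))\big)\qquad\text{for all }v\in S^*.\tag{4}$$

For $c\in W$, let $w_c^*$ be marginal weights of $f_c$ on $S^*$. Each is below one, their sum is at least $\Lambda$, and the nodes of positive weight are plain. Sort those nodes by decreasing weight and cut them into chunks of $8d$ nodes, discarding an incomplete last chunk. Separately, cut $\mathcal U\setminus W$ into chunks of eight groups, keeping an incomplete last chunk.

Each node in a chunk sends mass $1/(8d)$ to its block. Each group in a chunk sends mass $1/8$ to the block to which it is attached. A node lies in at most $d$ chunks, so a block receives at most $4d/(8d)+4/8=1$. Any $i$ chunks send total mass greater than $i-1$, and hence send mass to at least $i$ blocks. By Hall's theorem, we can choose a representative from every chunk so that the blocks of the representatives are all distinct.

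Let $A_c$ be the set of representatives for $c\in W$. Each weighs at least $1/(8d)$ times the weight of the next chunk, even if that chunk was discarded. The first chunk weighs less than $8d$. Therefore
$$w^*_c(A_c)\ge\Lambda/(8d)-1=3b-1.\tag{5}$$

**The trees.** The *roots* are the representatives of $\mathcal U\setminus W$ and all groups of $\mathcal U\cap W$. There are at least $|\mathcal U|/8$ roots. For a root $c_0\notin W$, let $P_{c_0}$ be its block and $X_{c_0}=X(P_{c_0})$. For a root $c_0\in W$, let $P_{c_0}=\varnothing$ and $X_{c_0}=\{c_0\}$. In both cases $\mathbf 1_{S\triangle P_{c_0}}\in\mathcal M_0(c_0,X_{c_0})$.

The *children* of $c\in W$ are the groups in $X(P(v))$ for $v\in A_c$. Since the chosen blocks are distinct, a group is a child through at most one pair $(c,v)$. The sets $X_{c_0}$ are pairwise disjoint. Their members have no parent, because each is attached to the block of a root or lies outside $\operatorname{cov}(S)$. These members and their descendants therefore form disjoint trees.

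For $c$ in this forest, let $\nu(c)$ be the number of groups in its subtree. For $v\in A_c$, define recursively
$$R(c,v)=(S\cap P(v))\cup\bigcup_{c'\in X(P(v))}R(c'),\qquad R(c)=\bigcup_{v\in A_c}R(c,v).$$
All these unions are disjoint.

**Claim.** *If $\nu(c)<b^j$, then from any prices $p$, the call $\mathrm{Build}(c,j)$ succeeds at cost at most $p(R(c))$.*

We first note a consequence. Suppose that $\mathbf 1_{S\triangle P}\in\mathcal M$, that $|X|\le4$, and that the conclusion of the claim holds at depth $j$ for every $c'\in X$. The first move of $\mathrm{Branch}(\mathcal M,X,j)$ costs at most $p(S\cap P)$. When the cost so far is $z$, the current price of $R(c')$ is at most $p(R(c'))+z$. The call for $c'$ thus brings the total cost to at most $2z+p(R(c'))$. After at most four calls, the branch has cost at most
$$16\Big(p(S\cap P)+\sum_{c'\in X}p(R(c'))\Big).\tag{6}$$

We prove the claim by induction on $j$. It is vacuous for $j=0$. For $j\ge1$, call $v\in A_c$ *good* if $\sum_{c'\in X(P(v))}\nu(c')<b^{j-1}$. Fewer than $b$ nodes of $A_c$ are not good, so by (5) the good nodes have total weight at least $b$. While $f_c(F)<L$, submodularity gives
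$$\sum_{v\text{ good}}f_c(v\mid F)\ge b-L\ge b/2.$$

Let $z$ be the cost incurred by this call so far, and let $p'$ be the current prices. By (4), (6) and induction, the trial $(v,X(P(v)))$ of a good node with positive marginal value succeeds at cost at most $16p'(R(c,v))$. These costs sum to at most $16(p(R(c))+z)$. Hence some trial succeeds, and a chosen trial of marginal value $\delta$ costs at most $(32\delta/b)(p(R(c))+z)$.

Each step thus multiplies $p(R(c))+z$ by at most $e^{32\delta/b}$. The chosen marginal values sum to less than $L+1\le2L$. At the end,
$$p(R(c))+z\le e^{64L/b}\,p(R(c))\le2p(R(c)),$$
which proves the claim.

Since $m<b^h$, the claim applies at depth $h$ to the whole forest. The sets $(S\cap P_{c_0})\cup\bigcup_{c\in X_{c_0}}R(c)$ of different roots are disjoint, so one of them has price at most $8p(S)/|\mathcal U|$. Applying (6) to that root completes the proof. ∎

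### 3.4 Across-group Local Search

In this subsection we assume $k<2m$. Let $g_c=\min\{\lambda f_c,2q\}$, which is again monotone and submodular. At a *level* $t\le q$, define
$$\pi_c(S)=\begin{cases}0&\text{if }c\in\operatorname{cov}(S),\\ \min\{1,e^{t-g_c(S)}\}&\text{otherwise,}\end{cases}\qquad\quad \Psi(S)=\sum_c\pi_c(S).$$
Let $\mathcal U=\{c:\pi_c(S)=1\}$ be the *deficient* groups, and let $\mathcal D=\{c:0<\pi_c(S)<1\}$. The groups of $\mathcal D$ depend on many weak seeds, which we protect by prices. For $c\in\mathcal D$, let $w_c$ be marginal weights of $g_c$ on $S$. They are at most $\lambda$ and are supported on plain nodes that reach $c$. Set
$$p_v=\frac1k+\sum_{c\in\mathcal D}\pi_c(S)\frac{w_c(v)}{2q}\qquad(v\in S).\tag{7}$$

**Lemma 6.** *Suppose that $c_0\in\mathcal U$ and that $\mathrm{Branch}(\mathcal M_0(c_0,X),X,h)$ succeeds from the prices (7) at cost at most $256$. Then in time $n^{O(h)}$ one can sample a $k$-set $S'$ with $\mathbb E\,\Psi(S')\le\Psi(S)-1/4$.*

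*Proof.* Let $x^0$ be the root move, and let $x^1,\dots,x^J$ be the other recorded moves. Let $Y$ be the union of the sets $X$ of all these moves, including $x^0$. Every group of $Y$ has a recorded bundle.

For $v\in S$, put $\ell_v=\sum_{i\ge1}(1-x^i_v)$. Since $1+y\ge2^y$ on $[0,1]$, the cost bound implies
$$\sum_{v\in S}p_v(2^{\ell_v}-1)\le256.\tag{8}$$
In particular, $\ell_v\le\log_2(1+256k)\le2q$, so $\theta\ell_v\le1/3$. Lemma 3 with $K=\operatorname{cov}(S)\setminus Y$ gives $x'\in\mathcal P(K)$ such that $x'_v\ge1-\theta\ell_v$ on $S$, and $x'_v\ge\theta$ on every bundle.

Decompose $x^0$ and $x'$ in their respective polytopes, and mix the two distributions equally. Round the mixture by Lemma 4 to obtain $S'$. Every group of $K$ remains covered, and the penalty of a deficient group cannot increase. It remains to account for three contributions.

**(1) The groups of $Y$.** Fix $c\in Y$, and let $w$ be marginal weights of $\lambda f_c$ on a bundle for $c$. They are at most $\lambda$ and sum to at least $\lambda L$. Each bundle node has marginal probability at least $\theta/2$ in the mixture. By (2),
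$$\mathbb E\,\pi_c(S')\le e^q\big(e^{-2q}+\mathbb E\,e^{-w(S')}\big)\le e^q\big(e^{-2q}+e^{-\lambda\theta L/4}\big)=2e^{-q}.$$
The expected new penalties of $Y$ total at most $2me^{-q}<0.01$.

**(2) The root.** The old penalty of $c_0$ is one. If $c_0\in Y$, its new penalty has just been counted. Otherwise every set in the decomposition of $x^0$ covers $c_0$, so $S'$ covers it with probability at least $1/2$. In both cases we gain at least $1/2$.

**(3) The groups of $\mathcal D\setminus Y$.** By Fact 1, $g_c(S')\ge g_c(S)-w_c(S\setminus S')$. Hence (3) gives $\mathbb E\,\pi_c(S')\le\pi_c(S)e^{a_c+a'_c}$, where
$$a_c=\sum_{v\in S}w_c(v)(1-x^0_v),\qquad a'_c=\theta\sum_{v\in S}w_c(v)\ell_v.$$
The definition of a root move gives $\sum_ca_c\le4d\lambda=1/20$. In particular, $e^{a_c+a'_c}-1\le2a_c+2(e^{a'_c}-1)$.

The numbers $w_c(v)/(2q)$ sum to at most one. By convexity, together with $e^2\le2^3$ and $3q\theta\le1$,
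$$e^{a'_c}-1\le\sum_{v\in S}\frac{w_c(v)}{2q}\big(e^{2q\theta\ell_v}-1\big)\le3q\theta\sum_{v\in S}\frac{w_c(v)}{2q}\big(2^{\ell_v}-1\big).$$
Multiply by $\pi_c(S)$, sum over $c$, and apply (7) and (8). The expected increase over $\mathcal D\setminus Y$ is at most $1/10+6q\theta\cdot256<0.2$.

Altogether, $\mathbb E\,\Psi(S')-\Psi(S)\le0.01-0.5+0.2<-1/4$. ∎

---

**Algorithm 2: Local search for a target $T$**

1. Let $S$ be any $k$-set, and let $t=q$.
2. While $\mathcal U\ne\varnothing$:
   - If $|\mathcal U|\le\Psi(S)/2$, decrease $t$ by one.
   - Otherwise, run $\mathrm{Branch}(\mathcal M_0(c_0,X),X,h)$ from the prices (7) for every $c_0\in\mathcal U$ and every $X$ with $|X|\le4$. Reject $T$ if no run succeeds at cost at most $256$. If one does, sample $S'$ by Lemma 6 until $\Psi(S')\le\Psi(S)-1/8$, and set $S=S'$.
3. Return $S$.

---

**Lemma 7.** *Under (A) and $k<2m$, Algorithm 2 runs in expected time $n^{O(h)}$. If $T$ is feasible, it returns a $k$-set $S$ with $f_c(S)\ge1$ for every $c$.*

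*Proof.* Initially $\Psi\le m$, and $\Psi$ never increases. Decreasing the level divides the penalties of $\mathcal D$ by $e$. These make up at least half of $\Psi$, so $\Psi$ is multiplied by at most $(1+1/e)/2<0.7$. Since $\Psi\ge1$ whenever an iteration starts, there are at most $3\ln m+1$ decreases. Thus $t\ge1$ throughout.

There are at most $8m$ replacements of $S$. By Lemma 6 and Markov's inequality, each sample is accepted with probability at least $1/(8m)$. This gives the running time.

Suppose that $T$ is feasible. Whenever $|\mathcal U|>\Psi(S)/2$, the prices satisfy
$$p(S)\le1+\Psi(S)-|\mathcal U|\le2|\mathcal U|.$$
Lemma 5 then provides a run of cost at most $256$, so $T$ is never rejected. On termination, every group is covered or has $\lambda f_c(S)>t\ge1$. ∎

We have treated exponentials as exact. Because Lemma 6 has constant slack, it suffices to compute the penalties with inverse-polynomial relative error.

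### 3.5 Approximation Guarantee

**Theorem 1.** *Consider a maximin FIM instance with reach $d$, spill $s$, any budget $k$, and a value oracle for the utilities. For every integer $h\ge1$, a randomized algorithm with expected running time $n^{O(h)}$ always returns a set $S$ of $k$ seeds with*
$$\Phi(S)\ge\alpha\cdot\mathrm{OPT}-s,\qquad\text{where }\alpha=\frac1{2\Lambda}=\Omega\Big(\frac1{d^2\log^2m+d\,m^{1/h}}\Big).$$

*Proof.* We may assume $\mathrm{OPT}>0$. Try every positive target $T=2^iu_c(v)$ with $0\le i\le\log_2k$, $c\in\mathcal C$ and $v\in V$. Return the best $k$-set found, or an arbitrary one if none is found. The utility of a $k$-set lies between its largest singleton utility and $k$ times that value. Hence some tried target satisfies $\mathrm{OPT}/2<T\le\mathrm{OPT}$. For this target, a set with all $f_c(S)\ge1$ has $\Phi(S)\ge T/\Lambda>\alpha\cdot\mathrm{OPT}$.

If $k\ge2m$, we use per-group greedy lists, as Rui et al. [2025] do. For each $c$, take the shortest greedy prefix with $f_c\ge1$. Let $r_c$ be the number of nodes of $S^*$ that reach $c$. By Fact 1, the first $\lceil r_c/(2d)\rceil$ greedy nodes have value at least $(1-e^{-1/(2d)})\Lambda\ge1$. Since $\sum_cr_c\le dk$, the prefixes contain at most $m+k/2\le k$ nodes in total. Pad their union to size $k$.

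If $k<2m$, we run Algorithm 2 for every target that satisfies (A). If $s<T/\Lambda$, then (A) holds for $T$, and Lemma 7 applies. Otherwise $s>\alpha\cdot\mathrm{OPT}$, and every set satisfies the claimed bound. ∎

Taking $h=\lceil1/\varepsilon\rceil$, or $h$ of order $\log m/\log\log m$, gives the following.

**Corollary 1.** *For reach two and every budget, given a value oracle, maximin FIM admits the ratio $\Omega(m^{-\varepsilon})$ in expected time $n^{O(1/\varepsilon)}$ for every fixed $\varepsilon\in(0,1]$. It admits the ratio $\Omega(1/\log^2m)$ in expected time $n^{O(\log m/\log\log m)}$.*

**Corollary 2.** *In the IC model without an oracle, for any $\delta,\zeta\in(0,1)$, one can find $k$ seeds that satisfy $\Phi(S)\ge\alpha\cdot\mathrm{OPT}-s-3\delta$ with probability at least $1-\zeta$. The expected time is $n^{O(h)}\operatorname{poly}(1/\delta,\log(1/\zeta))$.*

*Proof.* Sample $O((n+\log(1/\zeta))/\delta^2)$ live-edge graphs. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ all $m2^n$ empirical utilities are within $\delta$ of the true ones. The empirical utilities are monotone and submodular. They have reach at most $d$, spill at most $s+\delta$, and optimum at least $\mathrm{OPT}-\delta$. Apply Theorem 1 to them, and lose one more $\delta$ when returning to the true utilities. ∎

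The sampling error can be absorbed into the ratio whenever $\mathrm{OPT}\ge1/\operatorname{poly}(n)$.

Negligible influence need not count towards the reach. For $\eta>0$, let each $u_c$ ignore the nodes with $u_c(v)\le\eta$. This lowers the optimum by at most $k\eta$, and Theorem 1 applies with the reach and spill of the modified utilities.

## 4 Hardness

In all instances below, every node has in-degree at most one and every edge is live with probability one. They therefore use the inverse in-degree probabilities of Rui et al. [2025], and their utilities are easy to evaluate exactly. A *follower* of $v$ is a new node whose only incident edge comes from $v$.

### 4.1 Reach and the Connectivity $\rho$

In the Santa Claus problem, item $j$ has value $a_{ij}$ for player $i$. The items must be allocated so as to maximize the smallest total value of a player.

**Theorem 2.** *The following hold even when $\rho$ is below any fixed positive constant.*

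1. *At reach three, it is NP-hard to decide whether $\mathrm{OPT}>0$.*
2. *Santa Claus with polynomially bounded integer values reduces to maximin FIM with reach two, preserving approximation ratios. The number of groups is the number of players plus the number of items.*
3. *At reach two with $k=m+1$, it is NP-hard to obtain a ratio greater than $1/2$.*

*Proof.* (1) We specialize the covering argument of Krause et al. [2008] to Exact Cover by 3-Sets on $3k$ elements. Create one group per element. For each triple, place a node in one of its three groups, with a follower in each of the other two. Then $k$ seeds reach all groups exactly when they form an exact cover. Adding a long separate path inside one group makes $\rho$ small.

(2) Suppose there are $r$ players and $I$ items, and choose $H\ge r(2+\sum_{i,j}a_{ij})$. The group of item $j$ has one node $v_{ij}$ per player. The group of player $i$ has $H$ nodes, including $a_{ij}$ followers of $v_{ij}$ for each $j$. Its remaining nodes form a separate path, so increasing $H$ makes $\rho$ small. Set $k=I$.

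No edge enters an item group. A set with $\Phi(S)>0$ therefore has exactly one seed in each item group and no other seed. Such sets correspond to allocations. Item groups have utility $1/r$, so $\Phi(S)$ equals the smallest player value divided by $H$.

(3) With values in $\{0,1,2\}$, it is NP-hard to decide whether every player can receive value at least two [Bezáková and Dani, 2005]. Indeed, take the triples of a 3-Dimensional Matching instance as players. Each second or third coordinate is an item worth one to its triples. Each first coordinate lying in $j$ triples supplies $j-1$ items worth two to them. All players can receive value two exactly when there is a perfect matching.

Add $r+1$ groups of $H$ isolated nodes to the construction in (2), and set $k=I+2(r+1)=m+1$. If $\Phi(S)>1/H$, then each new group contains at least two seeds and each item group at least one. This exhausts the budget, and yields an allocation of value at least two. Conversely, such an allocation gives $\mathrm{OPT}\ge2/H$. ∎

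By part 3, the $1-1/e-\varepsilon$ guarantee for disconnected groups cannot be approached in the worst case as $\rho\to0$ by any polynomial-time algorithm, unless P = NP.

Part 2 is a barrier to improving the polynomial-time ratio of Corollary 1. By scaling and rounding, polynomially bounded values lose only a constant factor. A polynomial-time ratio $m^{-o(1)}$ at reach two would therefore give a subpolynomial approximation for Santa Claus. By Theorem 1 of [arXiv:2612.28993], it would also give one for Directed Steiner Tree.

### 4.2 Small Spill with Large Reach

**Theorem 3.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large integer $r$, satisfiability of a formula of size $N$ reduces in time $N^{O(r)}$ to distinguishing $\mathrm{OPT}\ge\tau$ from $\mathrm{OPT}<d^{-\gamma}\tau$. Here $\tau$ is given, the reach is $d=3^r+1$, and the spill is at most $\tau/\sqrt m$.*

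*Proof.* We use Label Cover [Arora et al., 1998; Raz, 1998; Feige, 1998]. In time $N^{O(r)}$ one obtains a bipartite graph with sides $\mathcal A,\mathcal B$, degrees $3^r,5^r$, and label sets of sizes $7^r,2^r$, respectively. Each edge carries a projection from left labels to right labels. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $2^{-\gamma_0r}$ fraction, for an absolute constant $\gamma_0>0$.

Put $\epsilon=2\cdot2^{-\gamma_0r/2}<1$, $M=\lceil2^r|\mathcal B|/\epsilon\rceil+2|\mathcal A|$, $D=5^rM$, and $H=2\cdot7^rD$. We create two kinds of groups.

- Each left vertex $a$ has $M$ *copy groups*, each with one node per label.
- Each pair $(y,\beta)$ of a right vertex and a label has a *pair group* of $H$ nodes.

For each edge $ay$, each label node in each copy of $a$ has one follower in the group $(y,\beta)$, where $\beta$ is the projected label. Each pair group also contains a separate directed path on $D$ nodes, and its remaining nodes are isolated. Set
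$$k=M|\mathcal A|+(2^r-1)|\mathcal B|,\qquad\tau=D/H.$$
The reach is $3^r+1$. Since $m\le2M|\mathcal A|\le D^2$, the spill is $1/H\le\tau/\sqrt m$.

Given a satisfying labeling, seed its label in every copy group. This activates $D$ nodes in each pair group that agrees with the labeling. Seed the start of the path in every other pair group. Then $\Phi\ge\tau$.

Conversely, suppose that $\Phi(S)\ge2\epsilon\tau$. Every copy group contains a seed, so designate one in each. The other seeds number $(2^r-1)|\mathcal B|\le\epsilon D$. Hence at least $|\mathcal B|$ pair groups contain no seed. Each of these has at least $2\epsilon D$ active nodes, of which at least $\epsilon D$ follow designated seeds.

The designated seeds activate exactly $D$ nodes across the pair groups of each right vertex. So a right vertex has at most $1/\epsilon$ of the seedless pair groups, and at least $\epsilon|\mathcal B|$ right vertices have one. Give each such vertex the label of one of these groups. Give each left vertex the designated label of a random copy. In expectation this satisfies at least an $\epsilon^2>2^{-\gamma_0r}$ fraction of the edges.

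An unsatisfiable formula therefore gives $\mathrm{OPT}<2\epsilon\tau$. For large $r$, this is at most $d^{-\gamma}\tau$ with $\gamma=\gamma_0/4$. ∎

Taking $r$ to be a large constant times $\log\log N$ makes $d^\gamma$ exceed any fixed power of $\log m$. Thus the polylogarithmic guarantee of Theorem 1 cannot be made independent of $d$, unless NP has randomized quasi-polynomial algorithms.

## 5 Conclusion

We have determined the largest reach at which maximin FIM is approximable for every budget. Given a utility oracle, reach two admits the ratio $\Omega(m^{-\varepsilon})$ in expected polynomial time and $\Omega(1/\log^2m)$ in expected quasi-polynomial time. At reach three, any positive ratio is NP-hard to obtain. Larger reach remains approximable up to a factor $O(d^2)$ and the additive spill, whereas a small fraction of cross-group edges does not remove the hardness.

The algorithm has large constants and is not intended for practical use. Our results leave open whether reach two admits a constant ratio in quasi-polynomial time, and what the best exponent of $d$ is.
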